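# A STUBBORN MECHANISM WITH AN UNIMPROVABLE CONVERGENCE EXPONENT AMONG PROPORTIONAL, ABSOLUTELY EXPEDIENT AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast the classical absolutely expedient automata can learn when their parameters are tuned as well as possible. The environment is stationary, with binary responses, penalty probabilities in (0,1) and a unique best action. The mechanisms keep every action probability positive, are absolutely expedient, and are **proportional**: the odds between two actions change only when one of the two is chosen. They may have unlimited memory, but they are not told a horizon.

Let κ be the ratio of the smallest to the largest gap between an inferior action and the best one. We give a memoryless stubborn mechanism, which reinforces the chosen action even after a penalty, whose expected excess penalty at time n is at most $n^{-\kappa+o(1)}$. No mechanism in the class has a larger exponent in one environment without having a smaller one in another. With three or more actions and any H > 1, the best exponent that can be guaranteed over the environments with κ ≥ 1/H is exactly 1/H. Hence, with three or more actions, no mechanism in the class has regret $O(T^{1-g})$ in every environment, for any g > 0.

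## I. INTRODUCTION

One of the oldest models of learning moves a vector of action probabilities a fraction of the way towards the action just taken. It was developed in psychology by Bush and Mosteller [5] and in economics by Cross [7]. In engineering it underlies the Linear Reward-Inaction ($L_{RI}$) automaton [16]. Lakshmivarahan and Thathachar [11] showed that, within a broad family of updating rules, absolute expediency forces this form, with fractions that may depend on the state. Their conditions are known as the symmetry conditions. Larger families were described by Aso and Kimura [1] and by Börgers *et al.* [4].

Christensen and Oommen [6] studied a stubborn scheme of this kind, the Linear Reward-Reward ($L_{RR}$) scheme, which goes back to Viswanathan [18]. They proved that it is ε-optimal for two actions. From a one-step comparison and from simulations they concluded that it is inferior to the $L_{RI}$ scheme, and they left the multi-action case open. These schemes have constant parameters and can be absorbed at a wrong action. It is therefore natural to ask how fast such a machine can approach the best action when its parameters are free to vary, and whether stubbornness is then a handicap.

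Most of what is known about this question concerns two actions. For deterministic step sizes, Lamberton *et al.* [13] studied when the $L_{RI}$ scheme finds the best action almost surely, and Lamberton and Pagès [12] found its rates. Denisov and Walton [8] used state-dependent steps to obtain regret $O(\log T\log\log T)$. Their rule satisfies the symmetry conditions for two actions, but not for more. For several actions, almost sure convergence has been proved for urn schemes by Beggs [3] and under general conditions by Oyarzun and Ruf [17]. We know of no earlier limit on speed which holds under arbitrary tuning and goes beyond the logarithmic bound of Lai and Robbins [10].

We show that a third action changes the problem. Let κ be the ratio of the smallest positive gap to the largest. Within the class of mechanisms satisfying the symmetry conditions, with parameters that may depend on the whole past, we prove the following.

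1. A memoryless stubborn mechanism attains the convergence exponent κ in every environment (Theorem II).
2. This exponent cannot be raised in any environment without being lowered in another (Theorem VI).
3. With at least three actions and H > 1, the best guaranteed exponent over the environments with κ ≥ 1/H is 1/H. Thus no positive exponent can be guaranteed over all environments (Corollaries V.1 and V.2).
4. Regret $T^{o(1)}$ in even one environment with three distinct penalty probabilities forces the exponent zero in another (Corollary V.2).

The rest of this section fixes the notation. Section II contains the mechanism and the proofs, and Section III a numerical illustration.

### I.1 Fundamentals

At each instant n = 0, 1, ..., the mechanism chooses an action α(n) from $\{\alpha_1,\dots,\alpha_R\}$, R ≥ 2, according to the vector $\mathbf P(n)=[p_1(n),\dots,p_R(n)]^T$. The action $\alpha_i$ is penalized with probability $c_i$ and rewarded with probability $d_i=1-c_i$, independently of the past.

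An **environment** is a vector $c\in(0,1)^R$ with a unique smallest entry. Let $d_*=\max_i d_i$, and let $\Delta_i=d_*-d_i$ be the gap of $\alpha_i$. We write $\Delta_{\min}$ for the smallest positive gap and $\Delta_{\max}$ for the largest, and put

$$\kappa(c)=\Delta_{\min}/\Delta_{\max},\qquad \mu(c)=\Delta_{\min}/d_* .$$

Then $0<\mu(c)<\kappa(c)\le 1$. Moreover κ(c) < 1 exactly when c has at least three distinct entries.

A **mechanism** starts from a fixed $\mathbf P(0)$ and computes $\mathbf P(n)$ from the earlier actions and responses, and possibly from a private random seed. These generate the σ-field $\mathcal F_n$. All the $p_i(n)$ are required to be positive. The mechanism is **proportional** if $p_j/p_k$ is unchanged at each instant at which neither $\alpha_j$ nor $\alpha_k$ is chosen. This is a form of the independence of irrelevant alternatives (compare Luce [15]), and it is automatic when R = 2. The mechanism is **stubborn** if the probability of the chosen action always strictly increases.

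### I.2 Learning Criteria

Let $M(n)=\sum_i c_ip_i(n)$ and $\bar d=1-M(n)$. We call a mechanism **absolutely expedient** if $E[M(n+1)\mid\mathcal F_n]\le M(n)$ after every history and in every environment. Allowing equality only enlarges the class to which our lower bounds apply. The excess penalty and its mean are

$$X(n)=\sum_i\Delta_ip_i(n),\qquad f_c(n)=E[X(n)].$$

The **convergence exponent** of the mechanism in c is

$$\gamma(c)=\sup\{g\ge0: f_c(n)=O(n^{-g})\}.$$

The **regret** at time T is $\sum_{n<T}f_c(n)$. Under absolute expediency X(n) is a nonnegative supermartingale, so $f_c$ is nonincreasing and the regret is at least $Tf_c(T)$. Hence regret $O(T^{1-g})$ implies γ(c) ≥ g.

### I.3 Note on Changing the Environment

We use a simple form of the change of measure of Lai and Robbins [10]. Suppose that c and c′ differ only in the coordinate w, and let $D=\max(c_w/c'_w,\ d_w/d'_w)$. Let $B\in\mathcal F_n$ be an event on which $\alpha_w$ is chosen at most m times before n. Comparing the probabilities of individual histories gives

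$$\Pr\nolimits_c[B]\le D^m\Pr\nolimits_{c'}[B].\tag{1}$$

Below, C denotes a finite constant which may change from line to line. It may depend on the mechanism, the environments and other fixed parameters. It never depends on the variables n, k, z, L, η or on a stopping time. We omit the argument n when it is clear.

## II. A STUBBORN MECHANISM AND THE LIMITS OF ITS CLASS

We call a mechanism **symmetric** if, when $\alpha_i$ is chosen,

$$\mathbf P(n+1)=(1-\theta)\mathbf P(n)+\theta\,\mathbf e_i,\tag{2}$$

where $\mathbf e_i$ is the i-th unit vector, $\theta=\theta_n^+$ after a reward and $\theta=\theta_n^-$ after a penalty. The steps $\theta_n^+\ge\theta_n^-$ may be any $\mathcal F_n$-measurable numbers that keep the probabilities positive. They may thus depend on the time, the state and any estimates of the environment.

The choices $\theta^-<0$, $\theta^-=0$ and $\theta^->0$ give reward-penalty, reward-inaction and stubborn schemes. The scheme of [6] has the constant steps $\theta^+=1-a$ and $\theta^-=1-a-b$.

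### II.1 The Proposed Mechanism

Fix ρ ∈ [0,1) and let $q(n)=\min_ip_i(n)$. The mechanism $S_\rho$ is (2) with

$$\theta_n^+=\frac{q(n)}{\ln(1/q(n))},\qquad \theta_n^-=\rho\,\theta_n^+ .\tag{3}$$

Since q ≤ 1/2, we have $0<\theta^+<3/4$. The mechanism stores nothing but $\mathbf P(n)$. It is stubborn for every ρ > 0, and for ρ near 1 it treats a penalty almost like a reward.

### II.2 Theoretical Properties

The first theorem identifies our class. It is essentially known [4, 11], and we prove it to show that memory makes no difference.

**Theorem I**

A mechanism is proportional and absolutely expedient if and only if it is symmetric.

**Proof :**

Fix a history. Proportionality means that (2) holds with steps $\theta_i^\pm$ which may depend on the chosen action. Let $\theta_i(x)=x\theta_i^++(1-x)\theta_i^-$. The expected decrease of M is

$$G(d)=\sum_ip_i\,\theta_i(d_i)\,(d_i-\bar d).$$

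Under absolute expediency, G ≥ 0 on $(0,1)^R$ by continuity. Since G vanishes at d = (x,...,x), so does its gradient. This gives $\theta_k(x)=\sum_ip_i\theta_i(x)$ for every k and every x ∈ (0,1). Hence the steps do not depend on the action.

For such steps, $G(d)=(\theta^+-\theta^-)\sum_ip_i(d_i-\bar d)^2$. This is always nonnegative exactly when $\theta^+\ge\theta^-$. •••

We record two consequences of (2). With $t_n=\theta_n^+-\theta_n^-\ge0$,

$$E[p_i(n+1)-p_i(n)\mid\mathcal F_n]=t_n\,p_i\,(d_i-\bar d).\tag{4}$$

Also, any action may be chosen and the probabilities must stay positive. Hence both steps satisfy θ < 1 and

$$\psi:=\frac{\theta}{1-\theta}>-q,\qquad 1-\theta=\frac1{1+\psi}<\frac32\quad\text{if }R\ge3.\tag{5}$$

**Theorem II**

For every R ≥ 2, every ρ ∈ [0,1) and every environment c, the mechanism $S_\rho$ has γ(c) ≥ κ(c). Its probability of choosing the best action tends to 1 almost surely.

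**Proof :**

Let $\alpha_1$ be the best action, put $x=1-p_1$, and write $s=\theta_n^+$. By (4),

$$E[x(n+1)\mid\mathcal F_n]\le x-(1-\rho)\Delta_{\min}\,s\,p_1x.\tag{6}$$

Therefore $\sum_nE[sp_1x]<\infty$. For any $q_0>0$, the product $sp_1x$ is bounded away from zero on $\{q\ge q_0\}$. Hence

$$\sum_n\Pr[q(n)\ge q_0]<\infty.\tag{7}$$

Fix 0 < g < u < κ(c). For j ≠ 1 and any i, let $W=p_j\,p_i^{-u}\,p_1^{-1}$. Write $p_l(n+1)=p_l(1+\xi_l)$, so that $\xi_l=\theta(1\{\alpha(n)=\alpha_l\}/p_l-1)$. Then

$$|\xi_l|\le \frac sq,\qquad E[\xi_l\mid\mathcal F_n]=(1-\rho)s(d_l-\bar d),\qquad E[\xi_l^2\mid\mathcal F_n]\le \frac{s^2}{q}.$$

When $s/q=1/\ln(1/q)$ is at most 1/2, Taylor's theorem gives

$$W(n+1)/W(n)\le1+\xi_j-u\xi_i-\xi_1+C(\xi_j^2+\xi_i^2+\xi_1^2).$$

Since $d_j-d_1+u(\bar d-d_i)\le-\Delta_{\min}+u\Delta_{\max}$, the conditional mean of the right side is at most

$$1-s\Big[(1-\rho)(\Delta_{\min}-u\Delta_{\max})-\frac{3C}{\ln(1/q)}\Big].$$

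As u < κ(c), this is at most 1 whenever q is below some $q_0>0$. If instead $q\ge q_0$, every $p_l(n+1)$ exceeds $q_0/4$, and so $W(n+1)\le(4/q_0)^2$. Thus

$$E[W(n+1)]\le E[W(n)]+(4/q_0)^2\Pr[q(n)\ge q_0],$$

and E[W(n)] is bounded by (7).

Summing over i and j shows that $E[xq^{-u}/p_1]\le C$. Since $s^{-g}\le Cq^{-u}$ and g < 1, we get $E[x(sp_1)^{-g}]\le C$. Let y(n) = E[x(n)]. By Hölder's inequality,

$$y(n)\le E[x\,sp_1]^{g/(1+g)}\;E[x(sp_1)^{-g}]^{1/(1+g)}.$$

Together with (6), this gives $y(n)-y(n+1)\ge y(n)^{1+1/g}/C$. By convexity,

$$y(n+1)^{-1/g}\ge y(n)^{-1/g}+1/(gC),$$

and so $f_c(n)\le y(n)=O(n^{-g})$.

Finally, x(n) is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely. •••

We now turn to the lower bounds. From here on the mechanism is an **arbitrary symmetric mechanism**.

**Definitions**

*(i) Waiting times.* For a nonempty set V of actions, v(n) is the total probability of V, and $\tau_m$ is the first n ≥ m with α(n) ∈ V.

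Suppose that $\alpha_w\in V$, that c′ differs from c only in the coordinate w, and that $\alpha_w$ is the best action of c′. By (1), for fixed m and every g′ < γ(c′),

$$\Pr\nolimits_c[\tau_m>n]\le D^m\Pr\nolimits_{c'}[\alpha(n)\ne\alpha_w]=O(n^{-g'})\qquad(n\ge m).\tag{8}$$

*(ii) Attended sets.* Fix an action $\alpha_j$ with $\Delta_j=\Delta_{\min}$, which we call the runner-up. Let V be a nonempty set of inferior actions not containing $\alpha_j$, so that R ≥ 3. Let $N_m$ be the number of choices of $\alpha_j$ at the times $m\le n<\tau_m$. We say that V is **attended** in c if, for every m,

$$\tau_m<\infty\ \text{almost surely}\qquad\text{and}\qquad E\big[N_m^{\mu(c)}\big]<\infty.$$

In particular, V is attended if $E[\tau_m^{\mu(c)}]<\infty$ for every m.

*(iii) The process $Y_u$.* With $\alpha_j$ and V as in (ii), and 0 < u < 1, put

$$Y_u(n)=p_j(n)\,v(n)^{-u}.$$

**Theorem III**

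Write κ = κ(c) and μ = μ(c).

(i) If κ < 1 and $V=\{\alpha_w\}$ with $\Delta_w=\Delta_{\max}$, then $E[Y_\kappa(n+1)\mid\mathcal F_n]\ge Y_\kappa(n)$.

(ii) For every V as in Definition (ii),

$$E\big[Y_\mu(n+1)\,1\{\alpha(n)\notin V\}\mid\mathcal F_n\big]\ge(1-3v(n))\,Y_\mu(n).$$

**Proof :**

Let $h(\theta)=\theta(1-\theta)^{-u}=\psi(1-\theta)^{1-u}$. Its derivative is $(1-\theta)^{-u-1}(1-(1-u)\theta)$, which is positive for θ < 1. Thus $h^+\ge h^-$, where $h^\pm=h(\theta_n^\pm)$. The inequality $(1+\psi)^{1-u}\le1+(1-u)\psi$ can be rewritten as

$$(1-\theta)^{1-u}\ge1-(1-u)h(\theta).\tag{9}$$

Let $I_j$ and $I_V$ be the indicators of $\alpha(n)=\alpha_j$ and of α(n) ∈ V. If $I_V=0$, then

$$Y_u(n+1)/Y_u(n)=(1-\theta)^{1-u}+h(\theta)I_j/p_j.\tag{10}$$

If $I_V=1$, then by convexity

$$Y_u(n+1)/Y_u(n)=(1-\theta)^{1-u}(1+\psi/v)^{-u}\ge(1-\theta)^{1-u}-u\,h(\theta)/v.\tag{11}$$

Given that $\alpha_i$ is chosen, the mean of h(θ) is $h^-+(h^+-h^-)d_i$.

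For (i), take u = κ. By (9), (10) and (11), the conditional mean of the ratio is at least

$$1+(h^+-h^-)\big(d_j-(1-\kappa)\bar d-\kappa d_w\big).$$

This is at least 1, because $d_j=(1-\kappa)d_*+\kappa d_w$ and $\bar d\le d_*$.

For (ii), take u = μ. By (5), (9) and (10),

$$(1-I_V)\,\frac{Y_\mu(n+1)}{Y_\mu(n)}\ge1+h(\theta)\Big(\frac{I_j}{p_j}-(1-\mu)\Big)-\frac32I_V.$$

The conditional mean of the right side is

$$1+(h^+-h^-)\big(d_j-(1-\mu)\bar d\big)+\mu h^--\tfrac32v.$$

The second term is nonnegative, since $d_j=(1-\mu)d_*$. By (5), $h^-\ge-\frac32q\ge-\frac32v$. This proves (ii). •••

Part (i) says that, on average, $p_j$ cannot fall faster than $p_w^\kappa$. This alone gives no rate, since the mean of $Y_\kappa$ might be carried by rare histories on which $p_w$ is extremely small. The next theorem controls those histories.

**Theorem IV**

Let V be attended in c, and let μ(c) < g < min(1, γ(c)). There is a constant C such that, for every L ≥ 1 and every stopping time σ,

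$$E\big[p_j(\sigma);\ \sigma<\infty,\ v(\sigma)\le1/L\big]\le CL^{-g}.$$

**Proof :**

Write μ = μ(c), $Y=Y_\mu$ and $Z=p_j/v$.

*Step 1.* While V is not chosen, Z changes only when $\alpha_j$ is chosen. It then becomes Z + ψ/v, which exceeds Z − 1 by (5). A choice from $V\cup\{\alpha_j\}$ is $\alpha_j$ with conditional probability Z/(1+Z).

Let T ≥ m and Z = Z(T), and put $k=\lfloor(Z+1)/2\rfloor$. Recall that $\tau_m$ is finite. On $\{\tau_m\ge T\}$, the conditional probability that $\alpha_j$ is chosen at least k more times before $\tau_m$ is therefore at least

$$\prod_{i=0}^{k-1}\frac{Z-i}{Z-i+1}=\frac{Z-k+1}{Z+1}\ge\frac12.$$

Since k + 1 ≥ Z/2, on this event we have

$$Y(T)\le Z^\mu\le4\,E[(N_m+1)^\mu\mid\mathcal F_T].$$

As V is attended, dominated convergence gives $E[Y(T)1\{\tau_m\ge T\}\mid\mathcal F_m]\to0$ as T → ∞. Iterating Theorem III(ii) from m to T and passing to the limit, we obtain

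$$Y(m)\le3\,E\Big[\sum_{n=m}^{\tau_m}p_j(n)\,v(n)^{1-\mu}\ \Big|\ \mathcal F_m\Big].\tag{12}$$

*Step 2.* Let B be the event in the theorem. Put $\tau=\tau_\sigma$ on B and τ = ∞ elsewhere, and let $B_n=B\cap\{\sigma\le n\le\tau\}\in\mathcal F_n$. On B we have $p_j(\sigma)\le L^{-\mu}Y(\sigma)$. Applying (12) on each event $B\cap\{\sigma=m\}$ gives

$$E[p_j(\sigma);B]\le3L^{-\mu}\sum_{n\ge0}E\big[p_j(n)v(n)^{1-\mu};B_n\big].\tag{13}$$

It remains to show that the sum is at most $CL^{\mu-g}$. Recall that $E[p_j(n)]\le f_c(n)/\Delta_j=O(n^{-g})$.

*Step 3.* Let $l=\lceil L/2\rceil$. When V is not chosen, 1/v becomes (1+ψ)/v, which exceeds 1/v − 1. Hence v(n) ≤ 2/L on $B_n$ for n < l. These terms contribute at most $(2/L)^{1-\mu}\,Cl^{1-g}\le CL^{\mu-g}$.

Divide the remaining terms into the blocks k ≤ n < 2k, with k = l, 2l, 4l, .... We have $v^{1-\mu}\le k^{\mu-1}+k^\mu v$. On $B_n$, the conditional probability that τ = n is v(n). Hence one block contributes at most

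$$k^\mu f_c(k)/\Delta_j+k^\mu\,E[p_j(\tau);\ k\le\tau<\infty].$$

We claim that $\Delta_jp_j(\tau)\le X(\tau+1)$. If the step at time τ is negative, this holds because $p_j$ increases. Otherwise, the chosen action has gap at least $\Delta_j$, and so

$$X(\tau+1)\ge(1-\theta)\Delta_jp_j(\tau)+\theta\Delta_j\ge\Delta_jp_j(\tau).$$

Optional stopping of the nonnegative supermartingale X at max(τ+1, k) now gives $E[p_j(\tau);\,k\le\tau<\infty]\le f_c(k)/\Delta_j$. Thus the block contributes at most $Ck^{\mu-g}$. Since g > μ, the blocks sum to at most $CL^{\mu-g}$. •••

**Corollary IV.1**

Suppose that κ(c) < 1, that $\Delta_w=\Delta_{\max}$, and that $\{\alpha_w\}$ is attended in c. Then γ(c) ≤ κ(c).

**Proof :**

Otherwise, choose g with κ < g < min(1, γ(c)). Split according to whether $p_w(n)>1/L$ or $2^iL\le1/p_w(n)<2^{i+1}L$ for some i ≥ 0. Theorem III(i), and Theorem IV with σ = n, give

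$$Y_\kappa(0)\le E[Y_\kappa(n)]\le L^\kappa E[p_j(n)]+C\sum_{i\ge0}(2^{i+1}L)^\kappa(2^iL)^{-g}.$$

Let n → ∞ and then L → ∞. The right side tends to zero, whereas $Y_\kappa(0)>0$. •••

We can now prove the first of our two main results.

**Theorem V**

Let κ(c) < 1 and $\Delta_w=\Delta_{\max}$. Let c′ be any environment which differs from c only in the coordinate w and in which $\alpha_w$ is best. If a symmetric mechanism has γ(c) > κ(c), then

$$\gamma(c')\ \le\ \frac{\mu(c)}{1-\mu(c)}\,\max\{1-\gamma(c),\,0\}\ <\ \kappa(c).\tag{14}$$

**Proof :**

The second inequality follows from μ < κ < γ(c). Suppose that the first fails. We can then choose 0 < g < min(1, γ(c)) and 0 < g′ < γ(c′) with g′ > (1−g)μ/(1−μ). Equivalently,

$$s:=\frac{g'}{1-g+g'}>\mu.$$

Take $V=\{\alpha_w\}$. By (8), $\tau_m$ is almost surely finite in c. By (8) and Markov's inequality,

$$\Pr[N_m\ge z]\le\Pr[\tau_m>n]+\frac1z\sum_{k<n}E[p_j(k)]\le C\Big(n^{-g'}+\frac{n^{1-g}}{z}\Big).$$

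With $n=\lceil z^{1/(1-g+g')}\rceil$, this is $O(z^{-s})$. Thus $E[N_m^\mu]<\infty$ and V is attended. Corollary IV.1 gives γ(c) ≤ κ(c), a contradiction. •••

**Corollary V.1**

Let R ≥ 3 and H > 1. The maximum over all symmetric mechanisms of

$$\inf\{\gamma(c):\ \kappa(c)\ge1/H\}$$

is 1/H. It is attained by $S_\rho$ for every ρ ∈ [0,1).

**Proof :**

Theorem II shows that $S_\rho$ guarantees 1/H. For the converse, take a small x > 0 and let

$$c=\big(\tfrac12,\ \tfrac12+x,\dots,\tfrac12+x,\ \tfrac12+Hx\big).$$

Let c′ be c with its last entry replaced by 1/4. Then κ(c) = 1/H and κ(c′) = 1/(1+4x) ≥ 1/H. By Theorem V, one of γ(c) and γ(c′) is at most 1/H. •••

**Corollary V.2**

Let R ≥ 3, and let the mechanism be proportional and absolutely expedient.

(i) For every g > 0, there is a set of environments of positive Lebesgue measure in which the regret is not $O(T^{1-g})$.

(ii) Suppose that the regret is at most $T^{o(1)}$ in one environment c with at least three distinct entries. Then γ(c′) = 0 for every c′ as in Theorem V.

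**Proof :**

For (i), take distinct $c_1,\dots,c_{R-1}$ in (1/2, 1/2+x), with x so small that κ(c) < min(g,1) for all $c_R\in(3/4,1)$. By Theorem V, either γ < g for all $c_R\in(3/4,1)$, or γ < g for all $c_R\in(0,1/2)$. Since γ is a Borel function, Fubini's theorem completes the proof.

For (ii), the hypothesis gives γ(c) ≥ 1, and (14) applies. •••

Theorem V leaves open whether $S_\rho$ can be improved at no cost, because κ(c′) may itself be very small. Our second main result excludes this in every environment.

**Theorem VI**

Let R ≥ 2. If a symmetric mechanism has γ(c) ≥ κ(c) in every environment, then γ(c) = κ(c) in every environment. In particular, the exponent of $S_\rho$ is exactly κ(c), and no symmetric mechanism has an exponent that is at least as large everywhere and larger somewhere.

**Proof :**

Fix c. Let $\alpha_1$ be its best action and $\alpha_w$ a worst action. Throughout the proof, $\Delta=\Delta_{\min}$ and $\Delta_{\max}$ refer to c, and $\tau_m$ is the waiting time for $\{\alpha_w\}$.

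Suppose first that κ(c) = 1. If γ(c) > 1, then $\alpha_w$ is almost surely chosen only finitely often, so $\Pr[\tau_m=\infty]>0$ for some m. This contradicts (8), since γ is positive everywhere.

Now let κ(c) < 1. By Corollary IV.1, it suffices to prove that $E_c[\tau_m^{\mu(c)}]<\infty$ for every m. Take small ε, ζ > 0 and put

$$g=\frac{\varepsilon}{\Delta_{\max}+2\varepsilon},\qquad s=\frac{(1-\zeta)\Delta}{\Delta_{\max}+2\varepsilon}.$$

Then s < κ(c). Since μ(c) < κ(c), we may assume that (1−ζ)s > μ(c).

*Step 1: an environment with a near tie.* Let c\* be c with $d_w$ replaced by $d_1+\varepsilon$. In c\* the best action is $\alpha_w$ and the runner-up is $\alpha_1$. Let V be the set of the other R − 2 actions. For small ε we have $\Delta_{\max}+\varepsilon<d_1$, and hence

$$\mu(c^*)=\frac{\varepsilon}{d_1+\varepsilon}<g<\kappa(c^*)\le\min(1,\gamma(c^*)).$$

Modify c\* by giving one action of V the penalty probability $c_1/2$. If $\varepsilon\le c_1/4$, that action becomes the best, and the new environment has $\gamma\ge\kappa\ge c_1/4$. For small ε this exceeds μ(c\*). By (8), V is then attended in c\*. Theorem IV gives, for every stopping time σ,

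$$\Pr\nolimits_{c^*}\big[\sigma<\infty,\ v(\sigma)\le1/L,\ p_1(\sigma)\ge1/4\big]\le CL^{-g}.\tag{15}$$

*Step 2: in c\*, $p_w$ is rarely small.* Let $\sigma_0$ be the first time at which $p_w\le\eta$ and $v\le\zeta^2/8$. We claim that, for all small η,

$$\Pr\nolimits_{c^*}[\sigma_0<\infty]\le C\eta^s.\tag{16}$$

Put $L=\eta^{-(1-\zeta)\Delta/\varepsilon}$, so that $L^{-g}=\eta^s$. Let σ be the first $n\ge\sigma_0$ with v(n) ≤ 1/L or v(n) ≥ 1/2. Since γ(c\*) > 0, the supermartingale X tends to zero almost surely. Thus σ is finite whenever $\sigma_0$ is. We work in c\*, conditionally on $\mathcal F_{\sigma_0}$ with $\sigma_0<\infty$, and all sums run over $\sigma_0\le n<\sigma$.

Each action of V is worse by at least Δ than each action outside V. By (4), the conditional mean increment of v is at most $-t_n\Delta\,v(1-v)$. Consequently

$$\Pr[v(\sigma)\ge1/2]\le\zeta^2/4,\qquad E\sum t_nv\le2/\Delta.\tag{17}$$

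Before σ we have v > 1/L. By concavity, the conditional mean increment of ln(v + ζ/L) is then at most $-t_n\Delta(1-v)/(1+\zeta)$. The range of this logarithm has length ln(1 + L/ζ). Therefore

$$E\sum t_n(1-v)\le\frac{1+\zeta}{\Delta}\,\ln(1+L/\zeta).\tag{18}$$

Likewise, by (4) and concavity, the conditional mean increment of $\ln(1+p_w/\eta)$ is at most $t_n(\varepsilon+v)$. This logarithm is at most ln 2 at time $\sigma_0$. From (17), (18) and the choice of L,

$$E\big[\ln(1+p_w(\sigma)/\eta)\big]\le(1-\zeta^2)\ln(1/\eta)+C.$$

Markov's inequality gives $\Pr[p_w(\sigma)\ge1/2]\le1-\zeta^2/2$ for small η. By (17), with conditional probability at least $\zeta^2/4$ we have both v(σ) ≤ 1/L ≤ 1/4 and $p_w(\sigma)<1/2$. In that case $p_1(\sigma)>1/4$. Now (15) yields (16).

*Step 3: return to c.* Let n be large and put $\eta=n^{-(1-\zeta)}$. The event $\{\tau_m>2n\}$ is covered by the following three events.

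(a) $v(k)>\zeta^2/8$ for some k ≥ n. Since X ≥ Δv in c, the maximal inequality bounds its probability by $Cf_c(n)$. This is $O(n^{-s})$, as s < κ(c) ≤ γ(c).

(b) $\sigma_0\le2n<\tau_m$. By (1) and (16), its probability is at most $CD^m\eta^s$.

(c) $p_w(k)>\eta$ and $\alpha(k)\ne\alpha_w$ for all n ≤ k ≤ 2n. Its probability is at most $(1-\eta)^n\le\exp(-n^\zeta)$.

Hence $\Pr_c[\tau_m>2n]=O(n^{-(1-\zeta)s})$. Since (1−ζ)s > μ(c), the required moment is finite. •••

### II.3 Remarks

(i) The ratio $p_j/(p_1^{1-\kappa}p_w^\kappa)$, with $\alpha_1$ best, is constant along the deterministic replicator equation with fixed payoffs. Invariants of this kind are classical (see [9]). Theorem III(i) is a one-sided version which survives random steps of any size and sign. It explains the exponent informally. To keep testing the worst action, the machine must hold $p_w$ near 1/n or above, and this holds the runner-up near $n^{-\kappa}$ or above.

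(ii) Steps that shrink with a small action probability, damped by a slowly varying factor, are due to Denisov and Walton [8]. For R = 2 and ρ = 0, the rule (3) is essentially one of theirs. Their multi-action rule is absolutely expedient in our sense, since its expected gain is a nonnegative combination of squared differences of reward probabilities. Its regret is $O(\log T\log\log T)$. Thus neither proportionality nor the condition R ≥ 3 can be dropped from Corollary V.2.

(iii) Limitations of a single learning rate have also been found for the softmax gradient algorithm, by Baudry *et al.* [2] and, in a diffusion model, by Lattimore [14]. The latter also finds a difference between two actions and more. Those lower bounds concern constant learning rates and a different updating rule.

(iv) Our lower bounds concern the expected penalty of one mechanism that runs forever, and they assert slow convergence along a sequence of times. They make no claim about almost sure rates or about mechanisms tuned to a known horizon. The constants in Theorem II depend on ρ, so the result is consistent with the one-step comparison in [6].

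## III. A NUMERICAL ILLUSTRATION

Table I evaluates our formulae for three environments. No simulation is involved. In each case c′ is obtained by lowering the last penalty probability to 0.1.

| c | Exponent of $S_\rho$ in c | Exponent of $S_\rho$ in c′ | Bound on γ(c′) if γ(c) > κ(c) |
|---|---|---|---|
| (0.4, 0.44, 0.8) | 0.10 | 0.88 | 0.065 |
| (0.4, 0.50, 0.8) | 0.25 | 0.75 | 0.15 |
| (0.4, 0.60, 0.8) | 0.50 | 0.60 | 0.25 |

Table I : The exponents of $S_\rho$, and the bound (14) for any symmetric mechanism that improves on it in c.

In the second row, for example, the stubborn mechanism has the exponents 0.25 and 0.75. Any tuning that raises the first, however slightly, lowers the second below 0.15.

## IV. CONCLUSIONS

We have studied proportional, absolutely expedient mechanisms whose steps may depend on the whole past. A memoryless stubborn mechanism has the convergence exponent $\Delta_{\min}/\Delta_{\max}$ in every environment, and no mechanism of the class improves on this anywhere without losing elsewhere. In this sense stubbornness costs nothing in the exponent. The cost lies in proportionality, which with three or more actions rules out any polynomial rate common to all environments.

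Two questions remain open. One is the size of the factor $n^{o(1)}$, where the degree of stubbornness may matter. The other is to describe all the exponent functions γ(·) that symmetric mechanisms can attain. We do not know whether the bound (14) is sharp.
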